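\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\newcommand{\bC}{\bar{C}}
\newcommand{\bK}{\bar{K}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\fin}{\hfill$\diamond$}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE\textbf{Static Output Feedback:}\\ \textbf{On the Approximability of Minimum Cost Essential Information Patterns}}
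\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An information pattern of a structured linear plant is essential if it leaves no structurally fixed modes and loses this property when any link is removed. Finding a sparsest or cheapest essential pattern is known to be NP-hard. We study how well it can be approximated, with no restriction on the topology of the plant.

For arbitrary nonnegative link costs, we prove that the problem is equivalent to the directed Steiner tree problem, up to a constant factor in the approximation ratio and a polynomial change of size. For a plant with $n$ states, this gives ratio $O(n^{\varepsilon})$ in polynomial time, for every fixed $\varepsilon>0$, and ratio $O(\log^2 n/\log\log n)$ in quasi-polynomial time. It also excludes ratio $\log^{2-\varepsilon}n$ in polynomial time, even for diagonal plant matrices, unless NP has quasi-polynomial Las Vegas algorithms. Earlier lower bounds were logarithmic.

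When all finite link costs lie in $[1,\omega]$ and each input and output is attached to at most $d$ states, we give a polynomial-time algorithm with ratio $\ln d+5\omega+7$. In particular, the sparsest essential pattern can be approximated within $\ln n+12$, and the coefficient of $\ln n$ is optimal unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

A large plant, such as a power network, is usually operated by many local controllers, and every channel from a sensor to an actuator has to be installed and maintained. The set of channels, called the \emph{information pattern}, limits what the controllers can achieve, since it determines the fixed modes of the closed loop~\cite{WD}. When only the zero/non-zero structure of the plant is known, the relevant obstructions are the structurally fixed modes~\cite{SS}, which can be detected on a digraph~\cite{PSS}. A pattern that leaves none is called \emph{feasible}.

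Carvalho, Pequito, Aguiar, Kar and Pappas~\cite{CPAKP} call a feasible pattern \emph{essential} if none of its links can be removed. Their main theorem states that determining an essential pattern is NP-hard. Their argument concerns the sparsest essential patterns, and the theorem has to be read in that sense, because some essential pattern can always be found by deleting links one at a time (Lemma~\ref{lem:prune} below). Moothedath, Chaporkar and Belur pointed out an error in the argument~\cite{MCBcyclic}, and proved NP-hardness by a reduction from set cover~\cite{MCBcost}. NP-hardness leaves the following design question unanswered:

\begin{itemize}
\item[\textbf{Q}] For an arbitrary plant, how close can an efficient algorithm come to the sparsest essential pattern or, when links have costs, to the cheapest one?
\end{itemize}

The version with costs is proposed as future work in~\cite{CPAKP}. The known lower bounds on the approximation ratio are logarithmic in the number $n$ of states, both for general inputs and outputs~\cite{MCBcost} and for dedicated ones with non-uniform costs~\cite{JMC}. The known efficient algorithms need special structure. Exact algorithms exist for irreducible dynamics~\cite{PKP}, and for structurally cyclic plants with identity input and output matrices and uniform costs~\cite{MCBcyclic}. Ratio $2$ is known when the strongly connected components of the state digraph form a path, and a logarithmic ratio for a class of single-input plants~\cite{MCBcost}. Joshi, Moothedath and Chaporkar~\cite{JMC} treat dedicated inputs and outputs. They obtain an exact algorithm for hierarchical networks and a logarithmic ratio for back-edge feedback, while their more general algorithm enumerates the cycles of the closed-loop digraph. To our knowledge, no non-trivial polynomial-time guarantee was available for arbitrary plants.

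We relate \textbf{Q} to the directed Steiner tree (DST) problem, whose approximability has been studied extensively~\cite{Charikar,HK,GLL,GN} and for which conditional super-polylogarithmic lower bounds appeared recently~\cite{Belgi,Barriers}. The obstacle is that feasibility requires round trips. Each state must reach an input that also reaches it, and the input is not prescribed. We show that, at the loss of a constant factor, the two directions only need to agree on one of $O(\log n)$ distance scales. This agreement can be enforced by polynomially many ordinary terminals.

The paper makes three contributions. $(i)$ For every plant and all nonnegative link costs, we reduce the cheapest essential pattern problem to a single DST instance, losing a constant factor. $(ii)$ Conversely, we embed DST, with no loss, in plants whose three matrices are diagonal. Hence the algorithms and the conditional lower bounds for DST both carry over (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). $(iii)$ When the finite costs lie in $[1,\omega]$, we achieve ratio $\ln n+5\omega+7$ in polynomial time (Theorem~\ref{thm:bounded}). Together with the known set cover bound, this shows that the approximation threshold for the sparsest patterns of~\cite{CPAKP} is $(1+o(1))\ln n$, unless $\mathrm P=\mathrm{NP}$.

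Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:prelim} collects the notation and the known results that we use. The new results are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:conclusions} discusses what remains open.

\section{Problem statement}\label{sec:problem}

We consider the plant
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),
\end{equation}
with $n\ge1$ states, $p$ inputs and $m$ outputs. Only binary matrices $\bA,\bB,\bC$ marking the free entries of $A,B,C$ are given. For a binary matrix $\bar M$, let $[\bar M]$ be the set of real matrices that vanish wherever $\bar M$ does.

An information pattern is a matrix $\bK\in\{0,1\}^{p\times m}$. We identify it with the set of \emph{links} $F=\{(y_j,u_i):\bK_{ij}=1\}$. It is \emph{feasible} if it leaves no structurally fixed modes, that is, if
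\[
\bigcap_{K\in[\bK]}\sigma(A+BKC)=\emptyset
\]
for some $A\in[\bA]$, $B\in[\bB]$ and $C\in[\bC]$, where $\sigma$ denotes the spectrum. It is \emph{essential} if it is feasible and no proper subset of it is feasible.

Each link $e$ has a cost $w(e)$, which is a nonnegative rational number or $\infty$, and we write $w(F)=\sum_{e\in F}w(e)$. Links of infinite cost are forbidden, and $\cL$ denotes the set of the others. Throughout, we assume that $\cL$ is feasible. This can be checked in polynomial time, and otherwise there is no solution.

\subsubsection*{$\cP$}
Given $(\bA,\bB,\bC)$ and $w$, find an essential information pattern $F\subseteq\cL$ that minimizes $w(F)$. \fin

\medskip
We denote the minimum by $\opt$. If all links have cost one, the solutions of $\cP$ are the sparsest patterns of~\cite{CPAKP}. An algorithm has \emph{ratio} $\rho$ if it returns an essential pattern of cost at most $\rho\cdot\opt$.

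\section{Preliminaries and terminology}\label{sec:prelim}

Let $\cX$, $\cU$ and $\cY$ be the sets of state, input and output vertices. The \emph{plant edges} are the \emph{state edges} $(x_j,x_i)$ with $\bA_{ij}=1$, the edges $(u_j,x_i)$ with $\bB_{ij}=1$, and the edges $(x_j,y_i)$ with $\bC_{ij}=1$. For $F\subseteq\cL$, the \emph{closed-loop digraph} $\cG_F$ has vertex set $\cX\cup\cU\cup\cY$, and its edges are the plant edges and the links in $F$. We put $\cG=\cG_{\cL}$. Only links enter inputs, and only links leave outputs.

A vertex \emph{reaches} another if there is a directed path, possibly with no edges, from the first to the second. The strongly connected components (SCCs) are the subgraphs induced by the classes of mutually reachable vertices. As in~\cite{CPAKP}, an SCC is \emph{non-top linked} if no edge enters it, and \emph{non-bottom linked} if no edge leaves it. An SCC may be both.

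\begin{theorem}[\cite{PSS}]\label{thm:pss}
A pattern $F$ is feasible if and only if

$(a)$ every state lies in an SCC of $\cG_F$ that contains a link, and

$(b)$ some family of vertex-disjoint cycles of $\cG_F$ covers $\cX$. \fin
\end{theorem}

Both conditions can be tested in polynomial time, and both are preserved when links are added. We write $\opt_a$ for the least cost of a set $F\subseteq\cL$ satisfying $(a)$, so $\opt_a\le\opt$. Our bounds for general costs depend only on the states for which $(a)$ cannot be met at no cost.

\begin{definition}
Let $F_0$ be the set of links of cost zero. A state is \emph{pending} if its SCC in $\cG_{F_0}$ contains no link. The number of pending states is denoted by $k$, so $k\le n$. \fin
\end{definition}

Give the plant edges cost zero, and let $\dist(v,v')$ be the least cost of a path from $v$ to $v'$ in $\cG$, or $\infty$ if there is none. We use the following variant of the round-trip distance of~\cite{CW}:
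\[
\delta(v,v')=\max\{\dist(v,v'),\dist(v',v)\}.
\]
It is symmetric and satisfies the triangle inequality.

An \emph{out-tree} is a rooted tree with all edges directed away from the root. Shortest paths, minimum cost perfect matchings and minimum cost spanning out-trees with a given root can be computed in polynomial time~\cite{Schrijver}. If only some vertices have to be reached, we obtain the following problem.

\subsubsection*{Directed Steiner Tree Problem}
We are given a digraph $(\cV,\cE)$ on $N$ vertices, with nonnegative rational edge costs $c$, a root $r$, and a set $\cT\subseteq\cV\setminus\{r\}$ of $\tau\ge1$ terminals, all reachable from $r$. A \emph{Steiner solution} is a set of edges in which $r$ reaches every terminal. Find one of minimum cost. \fin

\medskip
Loops and parallel edges play no role in this problem. Its lower bounds rest on the following hypotheses:
\begin{itemize}
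\item[H1:] $\mathrm{NP}\not\subseteq\mathrm{ZPTIME}(s^{\mathrm{polylog}\,s})$, where $s$ is the input length;
\item[H2:] the Projection Games Conjecture holds, and $\mathrm{NP}\not\subseteq\bigcap_{0<\varepsilon<1}\mathrm{ZPTIME}(2^{s^\varepsilon})$, see~\cite{GLL};
\item[H3:] the variant of the Exponential Time Hypothesis called Almost-ETH in~\cite{Barriers}.
\end{itemize}

\begin{theorem}[Known bounds for DST]\label{thm:dst}
For every fixed $\varepsilon>0$, DST admits ratio $O(\tau^\varepsilon)$ in polynomial time~\cite{Charikar}. It admits ratio $O(\log^2\tau/\log\log\tau)$ in quasi-polynomial time~\cite{GLL,GN}. On the other hand:

$(i)$ under H1, for every fixed $\varepsilon>0$, no polynomial-time algorithm has ratio $\log^{2-\varepsilon}N$~\cite{HK};

$(ii)$ under H2, no quasi-polynomial-time algorithm has ratio $o(\log^2\tau/\log\log\tau)$~\cite[Theorem~1.2]{GLL};

$(iii)$ under H3, for some $\eta>0$, no polynomial-time algorithm has ratio $2^{\eta(\log N/\log\log N)^{5/9}}$~\cite[Theorem~15]{Barriers}. \fin
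\end{theorem}

Finally, for every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate unweighted set cover on $N$ elements within $(1-\varepsilon)\ln N$~\cite{DS}. This fact and Theorem~\ref{thm:dst} are used only in the corollaries.

\section{Main results}\label{sec:main}

We first show, in Lemmas~\ref{lem:input} and~\ref{lem:prune}, that it suffices to approximate condition $(a)$ of Theorem~\ref{thm:pss}. Lemmas~\ref{lem:complete} and~\ref{lem:sound} reduce this task to DST, and Lemma~\ref{lem:embed} gives the opposite reduction. Together they yield Theorem~\ref{thm:main}. We then turn to bounded costs, where Lemmas~\ref{lem:greedy} and~\ref{lem:connect} lead to Theorem~\ref{thm:bounded}.

\begin{lemma}\label{lem:input}
The SCC of a state $x$ in $\cG_F$ contains a link if and only if it contains an input. \fin
\end{lemma}

\begin{IEEEproof}
Every link ends at an input. Conversely, if the SCC contains an input $u$, then it contains a path from $x$ to $u$, and the last edge of this path is a link.
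\end{IEEEproof}

The treatment of condition $(b)$ by matchings in the next lemma is known; see~\cite{PKP,MCBcost}.

\begin{lemma}\label{lem:prune}
Given $F_a\subseteq\cL$ satisfying Theorem~\ref{thm:pss}--$(a)$, an essential pattern of cost at most $w(F_a)+\opt$ can be computed in polynomial time. \fin
\end{lemma}

\begin{IEEEproof}
Add to $\cG$ a loop of cost zero at every input and output. Form the bipartite graph with a left and a right copy of each vertex, where each edge $(v,v')$ joins the left copy of $v$ to the right copy of $v'$. Its perfect matchings correspond, with equal costs, to the families of disjoint cycles of $\cG$ that cover $\cX$; the loops account for unused inputs and outputs. So the links of a minimum cost perfect matching form a set $F_b$ that satisfies $(b)$ and has $w(F_b)\le\opt$.

The set $F_a\cup F_b$ is feasible. Examine its links once each, and delete a link if the remaining set is feasible. A link that is kept was indispensable in a superset of the final set. By monotonicity it is indispensable in the final set, which is therefore essential.
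\end{IEEEproof}

\begin{remark}
With $F_a=\cL$, Lemma~\ref{lem:prune} finds some essential pattern in polynomial time. Thus, unless $\mathrm P=\mathrm{NP}$, the hardness stated in~\cite[Theorem~5]{CPAKP} requires an objective, such as the number or the cost of the links. \fin
\end{remark}

If $k=0$, then Lemma~\ref{lem:prune} with $F_a=F_0$ solves $\cP$ exactly. Suppose that $k\ge1$, and let
\[
\lambda=\max_{x\text{ pending}}\ \min_{u\in\cU}\delta(x,u).
\]
By Lemma~\ref{lem:input} and the feasibility of $\cL$, we have $0<\lambda<\infty$. Moreover,
\begin{equation}\label{eq:lambda}
\lambda\le\opt_a\le2k\lambda .
\end{equation}
For the first inequality, if $F$ satisfies $(a)$, then every state is joined to some input by elementary paths in both directions, each of cost at most $w(F)$. For the second, add to $F_0$ the links on shortest paths, in both directions, between each pending state and an input that is nearest to it under $\delta$.

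Put $h=\lceil\log_2(2k^2)\rceil$ and $\cJ=\{0,\dots,h\}$, and define the \emph{scales}
\[
\Delta_j=2^j\lambda/k,\qquad j\in\cJ .
\]
Then $\Delta_h\ge\opt_a$ by~\eqref{eq:lambda}. Also, $\cJ$ has only $2^{h+1}<8k^2$ subsets, so we can afford one terminal for each pending state and each subset.

\begin{definition}[Scale digraph]\label{def:H}
The DST instance $\cH$ has a root $o$ and the following parts.

$(i)$ For each $u\in\cU$ and $j\in\cJ$, there is a \emph{gate} $g_{u,j}$ and an edge $(o,g_{u,j})$ of cost $4\Delta_j$.

$(ii)$ Each gate has its own copy $\cG^+_{u,j}$ of $\cG$, and its own copy $\cG^-_{u,j}$ of $\cG$ with all edges reversed. Copied edges keep their costs. The gate has an edge of cost zero to the copy of $u$ in each of the two.

$(iii)$ For each pending state $x$ and each $Z\subseteq\cJ$, there is a terminal $t_{x,Z}$. For each pair $(u,j)$ with $\delta(u,x)\le\Delta_j$, one edge of cost zero enters $t_{x,Z}$. It starts at the copy of $x$ in $\cG^+_{u,j}$ if $j\in Z$, and at the copy of $x$ in $\cG^-_{u,j}$ if $j\notin Z$. \fin
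\end{definition}

The instance has fewer than $8k^3$ terminals and $O(p(n+p+m)\log(2k)+k^3)$ vertices, and it can be built in polynomial time. An inward and an outward tree with a common root form a junction tree in the sense of~\cite{CEGS}. Covering by complementary sets, as in $(iii)$, is a device familiar from hardness proofs for set cover~\cite{LY}.

\begin{lemma}\label{lem:complete}
The instance $\cH$ has a Steiner solution of cost at most $14\,\opt_a$. \fin
\end{lemma}

\begin{IEEEproof}
Let $F^*$ satisfy $(a)$ at cost $\opt_a$. Let $\cN_1,\dots,\cN_q$ be the SCCs of $\cG_{F^*}$ that contain pending states, and let $c_i$ be the total cost of the links in $\cN_i$. Then $q\le k$ and $\sum_ic_i\le\opt_a$. Choose an input $u_i$ in $\cN_i$. Let $j_i$ be the least index with $\Delta_{j_i}\ge c_i$, which exists since $\Delta_h\ge\opt_a$. Either $j_i=0$ or $\Delta_{j_i}<2c_i$, so
\[
\Delta_{j_i}\le2c_i+\lambda/k .
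\]

Select all edges of cost zero in $\cH$. For each $i$, select also the edge $(o,g_{u_i,j_i})$ and the copies of the edges of $\cN_i$ in $\cG^+_{u_i,j_i}$ and $\cG^-_{u_i,j_i}$. By~\eqref{eq:lambda}, the total cost is at most
\[
\sum_{i=1}^q(4\Delta_{j_i}+2c_i)\le10\,\opt_a+4\lambda\le14\,\opt_a .
\]
Let $x$ be a pending state in $\cN_i$. This SCC contains elementary paths from $u_i$ to $x$ and from $x$ to $u_i$. Hence $\delta(u_i,x)\le c_i\le\Delta_{j_i}$, and $o$ reaches the copies of $x$ in both $\cG^+_{u_i,j_i}$ and $\cG^-_{u_i,j_i}$. For every $Z\subseteq\cJ$, one of these two copies has an edge to $t_{x,Z}$.
\end{IEEEproof}

The next lemma is the main step. The terminals force the two directions to use a common scale, and the gates pay for joining nearby inputs of the same scale.

\begin{lemma}\label{lem:sound}
From any Steiner solution $\cE'$ of $\cH$, one can compute in polynomial time a set $F\subseteq\cL$ that satisfies Theorem~\ref{thm:pss}--$(a)$ and costs no more than $\cE'$. \fin
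\end{lemma}

\begin{IEEEproof}
For $j\in\cJ$, let $\cU_j=\{u:(o,g_{u,j})\in\cE'\}$. Let $\Gamma_j$ be the undirected graph on $\cU_j$ in which distinct $u,u'$ are adjacent when $\delta(u,u')\le2\Delta_j$. Choose a spanning tree in each connected component of each $\Gamma_j$. Let $F$ consist of
\begin{itemize}
\item the links in $F_0$;
\item the links that have a copy, reversed or not, in $\cE'$;
\item for each edge $\{u,u'\}$ of a chosen tree, the links on a shortest path of $\cG$ from $u$ to $u'$ and on one from $u'$ to $u$.
\end{itemize}
The second group costs at most as much as the edges of $\cE'$ inside the copies of $\cG$. The trees in $\Gamma_j$ have at most $|\cU_j|$ edges in total, and each contributes at most $4\Delta_j$. So the third group costs at most $\sum_j4\Delta_j|\cU_j|$, which is the cost of the edges of $\cE'$ leaving $o$. This proves the cost bound. By construction, inputs in the same component of $\Gamma_j$ reach each other in $\cG_F$.

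States that are not pending satisfy $(a)$, because $F_0\subseteq F$. Fix a pending state $x$, and define
\[
\cJ_x=\{j\in\cJ:\text{some }u'\in\cU_j\text{ with }\delta(u',x)\le\Delta_j\text{ reaches }x\text{ in }\cG_F\},
\qquad Z=\cJ\setminus\cJ_x .
\]
Consider a path in $\cE'$ from $o$ to $t_{x,Z}$. It enters one gate $g_{u,j}$, runs within one of the two copies attached to that gate from the copy of $u$ to the copy of $x$, and then enters the terminal. In particular, $u\in\cU_j$ and $\delta(u,x)\le\Delta_j$.

Suppose that the path uses $\cG^+_{u,j}$. Then $u$ reaches $x$ in $\cG_F$, so $j\in\cJ_x$. But its last edge exists only if $j\in Z$, which is a contradiction. Hence the path uses $\cG^-_{u,j}$. It follows that $x$ reaches $u$ in $\cG_F$, and that $j\notin Z$, that is, $j\in\cJ_x$.

Let $u'\in\cU_j$ be an input witnessing $j\in\cJ_x$. Then
\[
\delta(u,u')\le\delta(u,x)+\delta(x,u')\le2\Delta_j ,
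\]
so $u$ and $u'$ are equal or adjacent in $\Gamma_j$. Thus, in $\cG_F$, the state $x$ reaches $u$, the input $u$ reaches $u'$, and $u'$ reaches $x$. By Lemma~\ref{lem:input}, the SCC of $x$ contains a link.
\end{IEEEproof}

We now give the opposite reduction. As in~\cite{JMC}, a state is made optional by a free link from its own output to its own input.

\begin{lemma}\label{lem:embed}
Given a DST instance with $N$ vertices and $\tau$ terminals, one can construct in polynomial time finite link costs for the plant $\bA=\bB=\bC=\mathbb I_n$, with $n=N^2$, such that $k\le\tau$ and $\opt$ equals the optimal Steiner cost. Moreover, every feasible pattern can be converted in polynomial time into a Steiner solution of no greater cost. \fin
\end{lemma}

\begin{IEEEproof}
Index the states by $\cV\times\{1,\dots,N\}$. Write $a\to b$ for the link from the output of state $a$ to the input of state $b$, so that a pattern becomes a digraph on the states. The loops of $\bA$ ensure $(b)$. Hence a pattern is feasible exactly when every state lies on a cycle of links, where $a\to a$ counts as a cycle. Assign costs as follows:
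\[
\begin{array}{lll}
(v,l)\to(v',l+1) & \text{costs }c(v,v'), & (v,v')\in\cE,\ v\ne v',\ l<N,\\
(v,l)\to(v,l+1) & \text{costs }0, & v\in\cV,\ l<N,\\
(t,N)\to(r,1) & \text{costs }0, & t\in\cT,\\
a\to a & \text{costs }0, & a\notin\cT\times\{N\}.
\end{array}
\]
Every other link costs $M=1+c(\cE)$. Only the states $(t,N)$ with $t\in\cT$ can be pending, so $k\le\tau$.

An optimal Steiner solution contains an out-tree rooted at $r$ that includes $\cT$. Let $l(v)\le N$ be one plus the depth of $v$ in this tree. Select all links of cost zero and, for each tree edge $(v,v')$, the link $(v,l(v))\to(v',l(v)+1)$. For $t\in\cT$, the selected links lead from $(r,1)$ to $(t,l(t))$, then to $(t,N)$, and back to $(r,1)$. Every other state has its link $a\to a$. So the pattern is feasible and contains an essential one, and $\opt$ is at most the optimal Steiner cost.

Conversely, let $F$ be feasible. If it contains a link of cost $M$, return $\cE$. Otherwise, return the edges $(v,v')\in\cE$ for which some link $(v,l)\to(v',l+1)$ of the first type is in $F$. In both cases the cost is at most $w(F)$. In the second case, let $t\in\cT$. The only link that can leave $(t,N)$ goes to $(r,1)$, so $F$ contains an elementary path from $(r,1)$ to $(t,N)$. This path uses no link $a\to a$ and no link into $(r,1)$. Its first coordinates therefore trace a walk from $r$ to $t$ along returned edges. Thus we obtain a Steiner solution, which also shows that the two optima are equal.
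\end{IEEEproof}

Combining the two reductions gives our main result.

\begin{theorem}\label{thm:main}
Problem $\cP$ and DST are equivalent in the following sense.

$(i)$ An algorithm for DST with a non-decreasing ratio $\alpha(\tau)$ gives an algorithm for $\cP$ with ratio $14\,\alpha(8k^3)+1$, for all plants and all nonnegative link costs with $k\ge1$. The case $k=0$ is solvable exactly in polynomial time.

$(ii)$ An algorithm for $\cP$ with a ratio $\rho(n,k)$ that is non-decreasing in $k$ gives an algorithm for DST with ratio $\rho(N^2,\tau)$. This holds even if it only accepts $\bA=\bB=\bC=\mathbb I_n$ and finite costs.

Each reduction makes one call on an instance of polynomial size, and otherwise runs in deterministic polynomial time. \fin
\end{theorem}

\begin{IEEEproof}
For $(i)$, run the algorithm on $\cH$. By Lemma~\ref{lem:complete}, its output costs at most $14\,\alpha(8k^3)\,\opt_a$. Apply Lemma~\ref{lem:sound} and then Lemma~\ref{lem:prune}. The case $k=0$ was treated after Lemma~\ref{lem:prune}. Part $(ii)$ follows from Lemma~\ref{lem:embed}.
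\end{IEEEproof}

\begin{corollary}\label{cor:main}
For every fixed $\varepsilon>0$, problem $\cP$ admits ratio $O(k^\varepsilon)$ in polynomial time. It admits ratio $O(\log^2k/\log\log k)$ in quasi-polynomial time. Both bounds also hold with $n$ in place of $k$. On the other hand, even for $\bA=\bB=\bC=\mathbb I_n$ and finite costs:

$(i)$ under H1, for every fixed $\varepsilon>0$, no polynomial-time algorithm has ratio $\log^{2-\varepsilon}n$;

$(ii)$ under H2, no quasi-polynomial-time algorithm has ratio $o(\log^2k/\log\log k)$;

$(iii)$ under H3, for some $\eta'>0$, no polynomial-time algorithm has ratio $2^{\eta'(\log n/\log\log n)^{5/9}}$. \fin
\end{corollary}

\begin{IEEEproof}
For the upper bounds, apply Theorem~\ref{thm:main}--$(i)$ to the algorithms of Theorem~\ref{thm:dst}, with exponent $\varepsilon/3$ in the first. For the lower bounds, apply Theorem~\ref{thm:main}--$(ii)$. With $n=N^2$ and $N$ large, we have $\log^{2-\varepsilon}n\le\log^{2-\varepsilon/2}N$ and $\log n/\log\log n\le2\log N/\log\log N$, while instances with bounded $N$ can be solved exactly. This gives $(i)$, and $(iii)$ with $\eta'=\eta/2$. For $(ii)$, if $\rho(k)=o(\log^2k/\log\log k)$, then the same holds for the non-decreasing function $\max_{k'\le k}\rho(k')$.
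\end{IEEEproof}

The instances of Lemma~\ref{lem:embed} use links of very different costs. We next show that the ratio becomes logarithmic when the costs are comparable, even if links are forbidden arbitrarily. Let $d\le n$ be the largest number of non-zero entries in a column of $\bB$ or a row of $\bC$.

For a link $e=(y,u)$, let $\cX^-(e)$ be the set of states measured by $y$, and $\cX^+(e)$ the set of states actuated by $u$. Let $\cD_F$ be the digraph on $\cX$ whose edges are the state edges and all pairs in $\cX^-(e)\times\cX^+(e)$ with $e\in F$. One state reaches another in $\cD_F$ if and only if it does so in $\cG_F$.

\begin{definition}
Let $\beta_T(F)$ and $\beta_B(F)$ be the numbers of non-top and non-bottom linked SCCs of $\cD_F$, and let $\Phi(F)=\beta_T(F)+\beta_B(F)$. The \emph{score} $s_F(e)$ of a link $e$ is the number of non-top linked SCCs of $\cD_F$ that meet $\cX^+(e)$, plus the number of non-bottom linked SCCs that meet $\cX^-(e)$. \fin
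\end{definition}

We first reduce $\Phi$ greedily and then connect what is left. This follows the two-phase approach of Guha and Khuller to connected dominating sets~\cite{GK}. The second phase uses an outward and an inward spanning tree, as Frederickson and J\'aJ\'a do~\cite{FJ}.

\begin{lemma}\label{lem:greedy}
Suppose that $w(e)\ge1$ for all $e\in\cL$. Then one can compute in polynomial time a set $F\subseteq\cL$ with
\[
w(F)\le(3+\ln 2d)\,\opt_a\qquad\text{and}\qquad\Phi(F)\le3\,\opt_a .
\]
\fin
\end{lemma}

\begin{IEEEproof}
Write $\gamma=\opt_a$, and let $F^*$ satisfy $(a)$ at cost $\gamma$, so that $1\le|F^*|\le\gamma$. We claim that, for all $F\subseteq\cL$ and $e\in\cL$,
\begin{align}
\Phi(F)&\le\sum_{f\in F^*}s_F(f),\label{eq:cover}\\
\Phi(F\cup\{e\})&\le\Phi(F)-s_F(e)+2.\label{eq:drop}
\end{align}

For~\eqref{eq:cover}, let $x$ be a state in a non-top linked SCC $\cN$ of $\cD_F$. There is a walk in $\cG_{F^*}$ from $x$ to $x$ that uses a link. Let $f$ be its last link. After $f$, the walk enters a state of $\cX^+(f)$ and follows state edges to $x$. These edges belong to $\cD_F$, and no edge of $\cD_F$ enters $\cN$, so that state lies in $\cN$. Thus $\cN$ is counted in $s_F(f)$. Non-bottom linked SCCs are treated in the same way, using the first link of the walk.

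For~\eqref{eq:drop}, note that the number of non-top linked SCCs of a digraph is the least size of a set from which every vertex can be reached. In $\cD_{F\cup\{e\}}$, such a set is obtained by taking one state of $\cX^-(e)$ and one state from each non-top linked SCC of $\cD_F$ that misses $\cX^+(e)$. Adding the resulting bound to its counterpart for non-bottom linked SCCs gives~\eqref{eq:drop}. This uses $\cX^-(e)\ne\emptyset\ne\cX^+(e)$. Links that violate it lie on no cycle of $\cG$ and do not belong to $F^*$, so we discard them from $\cL$ at the outset.

Start with $F=\emptyset$. While some link has $s_F(e)>3w(e)$, add a link that maximizes $s_F(e)/w(e)$. By~\eqref{eq:drop}, each step lowers $\Phi$, so there are at most $\Phi(\emptyset)\le2n$ steps. At termination, \eqref{eq:cover} gives $\Phi(F)\le3\gamma$.

Consider a step that adds $e$, and put $\theta=s_F(e)/w(e)$. Then $\theta>3$, and $\theta\ge\Phi(F)/\gamma$ by~\eqref{eq:cover}. Since $w(e)\ge1$, inequality~\eqref{eq:drop} yields
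\[
\Phi(F)-\Phi(F\cup\{e\})\ge(\theta-2)w(e)\ge w(e)\max\{1,\Phi(F)/\gamma-2\}.
\]
The function $z\mapsto\max\{1,z/\gamma-2\}$ is non-decreasing, and therefore
\[
w(e)\le\int_{\Phi(F\cup\{e\})}^{\Phi(F)}\frac{\mathrm dz}{\max\{1,z/\gamma-2\}} .
\]
Every score is at most $2d$, so $\Phi(\emptyset)\le2d\gamma$ by~\eqref{eq:cover}. Summing over the steps, the total cost is at most
\[
\gamma\int_0^{2d}\frac{\mathrm dz}{\max\{1,z-2\}}\le\gamma\,(3+\ln2d).
\]
\end{IEEEproof}

\begin{lemma}\label{lem:connect}
Suppose that $\cG$ is strongly connected and that $1\le w(e)\le\omega$ for all $e\in\cL$. Given $F\subseteq\cL$, one can compute in polynomial time a set $F'\subseteq\cL$ such that $F\cup F'$ satisfies Theorem~\ref{thm:pss}--$(a)$ and
\[
w(F')\le2(1+\omega)\,\opt_a+\omega\,\Phi(F).
\]
\fin
\end{lemma}

\begin{IEEEproof}
Let $\gamma$ and $F^*$ be as in the previous proof, and fix a state $r$. Form an auxiliary digraph on $\cX$, with parallel edges allowed. It contains the edges of $\cD_F$ at cost zero. For each $e\in\cL$ and each pair in $\cX^-(e)\times\cX^+(e)$, it also contains an edge with label $e$ and cost $w(e)$. Compute a minimum cost spanning out-tree rooted at $r$, and let $F^+$ be its set of labels. Then $r$ reaches every state in $\cD_{F\cup F^+}$. We claim that
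\begin{equation}\label{eq:tree}
w(F^+)\le\gamma+\omega(\gamma-1)+\omega(\beta_T(F)-1).
\end{equation}

Each SCC of $\cD_{F^*}$ has the same states as an SCC of $\cG_{F^*}$, and the latter contains a link. So $\cD_{F^*}$ has at most $|F^*|\le\gamma$ SCCs. Starting from $F^*$, we add links until $r$ reaches every state. The set reached from $r$ is always a union of SCCs of $\cD_{F^*}$. If it is not $\cX$, an edge of the strongly connected digraph $\cD_{\cL}$ leaves it. This edge is generated by a link, and adding that link enlarges the set. We obtain a set $\tilde F$ with $w(\tilde F)\le\gamma+\omega(\gamma-1)$ such that $r$ reaches every state in $\cG_{\tilde F}$.

Mark one state in each non-top linked SCC of $\cD_F$. Take an inclusion-minimal out-tree of $\cG_{\tilde F}$ that is rooted at $r$ and contains the marked states. All its leaves are marked. Let $\nu(v)$ be the number of children of $v$. In any rooted tree, the sum of $\nu(v)-1$ over the non-leaves is the number of leaves minus one. Since inputs are not leaves here,
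\[
\sum_{u\text{ an input of the tree}}(\nu(u)-1)\le\beta_T(F)-1 .
\]
Each input $u$ of the tree is entered by a link $e_u=(y,u)\in\tilde F$, and the parent of $y$ is a state $x$. In the auxiliary digraph, select the $\nu(u)$ edges labeled $e_u$ from $x$ to the children of $u$. Do this for every input of the tree, and select also all edges of cost zero. Along the selected edges, $r$ reaches every state of the tree, hence every marked state, and hence every state. The links $e_u$ are distinct, so the selected edges cost
\[
\sum_u\nu(u)\,w(e_u)\le w(\tilde F)+\omega(\beta_T(F)-1).
\]
They contain a spanning out-tree rooted at $r$, which proves~\eqref{eq:tree}.

Reversing all edges, and exchanging the roles of inputs and outputs, gives a set $F^-$ such that every state reaches $r$ in $\cD_{F\cup F^-}$. It obeys~\eqref{eq:tree} with $\beta_B$ in place of $\beta_T$. Let $F'=F^+\cup F^-\cup\{e_0\}$, where $e_0\in\cL$ is arbitrary. All states lie in one SCC of $\cG_{F\cup F'}$. Since $\cG$ is strongly connected, $\cX^-(e_0)$ and $\cX^+(e_0)$ are non-empty, so this SCC contains $e_0$. Finally,
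\[
w(F')\le2\gamma+2\omega(\gamma-1)+\omega(\Phi(F)-2)+\omega\le2(1+\omega)\gamma+\omega\,\Phi(F).
\]
\end{IEEEproof}

\begin{theorem}\label{thm:bounded}
For every plant, if all finite link costs lie in $[1,\omega]$, then an essential pattern of cost at most
\[
(\ln d+5\omega+7)\,\opt
\]
can be computed in deterministic polynomial time. \fin
\end{theorem}

\begin{IEEEproof}
Suppose first that $\cG$ is strongly connected. Lemmas~\ref{lem:greedy} and~\ref{lem:connect} give a set that satisfies $(a)$ and costs at most
\[
\big(3+\ln2d+2(1+\omega)+3\omega\big)\opt_a\le(\ln d+5\omega+6)\,\opt_a .
\]

In general, consider the SCCs of $\cG$ that contain states. Each is the closed-loop digraph of the plant obtained by keeping its own states, inputs and outputs, and $d$ does not increase under this restriction. Every closed walk of $\cG$ stays in one SCC. Hence the links of each restricted plant form a feasible pattern for it, and a set $F$ satisfies $(a)$ if and only if its restriction to each of these plants does. In particular, $\opt_a$ is the sum of the corresponding optima. Treating the restricted plants separately therefore gives the same bound. Lemma~\ref{lem:prune} completes the proof.
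\end{IEEEproof}

For unit costs, this matches the leading term of the lower bound given by the reduction of~\cite{MCBcost}. We recall that reduction in the proof for completeness.

\begin{corollary}\label{cor:sparse}
For every plant and every set of forbidden links, the sparsest essential pattern can be approximated in polynomial time within $\ln d+12\le\ln n+12$. Unless $\mathrm P=\mathrm{NP}$, ratio $(1-\varepsilon)\ln n$ cannot be achieved in polynomial time for any fixed $\varepsilon\in(0,1)$, even if no link is forbidden. \fin
\end{corollary}

\begin{IEEEproof}
The first claim is Theorem~\ref{thm:bounded} with $\omega=1$. For the second, take a set cover instance on $\{1,\dots,N\}$. Use states $x_0,\dots,x_N$, each with a loop, and the edges $(x_0,x_i)$ for $i\ge1$. A single input actuates $x_0$. For each set $S$, one output measures the states $x_i$ with $i\in S$. By Theorem~\ref{thm:pss}, a pattern is feasible exactly when the sets of its outputs form a cover. Since $n=N+1$, the claim follows from~\cite{DS}.
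\end{IEEEproof}

\begin{remark}
For dedicated inputs and outputs we have $d=1$, so the ratio in Theorem~\ref{thm:bounded} does not depend on $n$. The plants in the lower bounds of Corollary~\ref{cor:main} also have $d=1$. The growth of those bounds with $n$ is thus due to the spread of the costs. \fin
\end{remark}

\section{Illustrative examples}\label{sec:examples}

We first illustrate Lemma~\ref{lem:sound}. Let $\bA=\bB=\bC=\mathbb I_3$. Let the links $(y_1,u_1)$, $(y_1,u_2)$, $(y_2,u_3)$ and $(y_3,u_3)$ be free, let $(y_3,u_1)$ cost one, and forbid all others. In $\cG_{F_0}$, the state $x_2$ is reached from one feedback loop and reaches another, but it lies on none. It is the only pending state. So $k=\lambda=1$, the scales are $\Delta_0=1$ and $\Delta_1=2$, and $\cH$ has four terminals.

Suppose that we select the edges of cost zero in $\cH$ and the edges into $g_{u_1,0}$ and $g_{u_3,1}$. The first gate leads to the terminals with $0\in Z$, and the second to those with $1\notin Z$. The terminal with $Z=\{1\}$ is missed, because the scales disagree. If we use $g_{u_1,0}$ and $g_{u_3,0}$ instead, all terminals are reached. The copied links are still just those of $F_0$. However, $u_1$ and $u_3$ are now adjacent in $\Gamma_0$, and joining them adds the link $(y_3,u_1)$, which makes the pattern feasible.

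Next, consider the chain $x_1\to x_2\to\dots\to x_n$, with $n\ge2$, a loop at every state, $\bB=\bC=\mathbb I_n$ and unit costs. The pattern $\bK=\mathbb I_n$ is essential and has $n$ links, whereas the single link $(y_n,u_1)$ is feasible. So an essential pattern can be $n$ times larger than the sparsest one. In the algorithm of Theorem~\ref{thm:bounded}, no score exceeds $2$, and the greedy phase selects nothing. With $r=x_1$, the second phase gives $F^+=\emptyset$ and $F^-=\{(y_n,u_1)\}$. If this link is also taken as $e_0$, the algorithm returns the sparsest pattern.

\section{Conclusions and further research}\label{sec:conclusions}

We have strengthened the NP-hardness of finding optimal essential information patterns to a description of their approximability. With arbitrary nonnegative costs, the problem is equivalent to DST, up to a constant factor and a polynomial change of size. Under H2, the best quasi-polynomial-time ratio is therefore of order $\log^2k/\log\log k$, where $k$ counts the pending states. With unit costs, the best polynomial-time ratio is $(1+o(1))\ln n$, unless $\mathrm P=\mathrm{NP}$.

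Two questions are not answered here. The bounds of Corollary~\ref{cor:main} for polynomial time do not meet, and by Theorem~\ref{thm:main} narrowing this gap is a question about DST. We also do not know whether the linear dependence on $\omega$ in Theorem~\ref{thm:bounded} can be reduced.

\begin{thebibliography}{99}

\bibitem{WD} S.-H. Wang and E. J. Davison, ``On the stabilization of decentralized control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~18, no.~5, 1973.

\bibitem{SS} M. E. Sezer and D. D. \v{S}iljak, ``Structurally fixed modes,'' \emph{Syst. Control Lett.}, vol.~1, no.~1, pp.~60--64, 1981.

\bibitem{PSS} V. Pichai, M. E. Sezer, and D. D. \v{S}iljak, ``A graph-theoretic characterization of structurally fixed modes,'' \emph{Automatica}, vol.~20, no.~2, pp.~247--250, 1984.

\bibitem{CPAKP} J. F. Carvalho, S. Pequito, A. P. Aguiar, S. Kar, and G. J. Pappas, ``Static output feedback: On essential feasible information patterns,'' arXiv:1509.02383, 2015.

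\bibitem{MCBcyclic} S. Moothedath, P. Chaporkar, and M. N. Belur, ``Optimal feedback selection for structurally cyclic systems with dedicated actuators and sensors,'' arXiv:1706.07928, 2017.

\bibitem{MCBcost} S. Moothedath, P. Chaporkar, and M. N. Belur, ``Minimum cost feedback selection for arbitrary pole placement in structured systems,'' arXiv:1706.06911, 2017.

\bibitem{JMC} A. Joshi, S. Moothedath, and P. Chaporkar, ``Minimum cost feedback selection in structured systems: Hardness and approximation algorithm,'' arXiv:1712.08404, 2017.

\bibitem{PKP} S. Pequito, S. Kar, and G. J. Pappas, ``Minimum cost constrained input-output and control configuration co-design problem: A structural systems approach,'' in \emph{Proc. American Control Conference}, 2015.

\bibitem{Charikar} M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li, ``Approximation algorithms for directed Steiner problems,'' \emph{J. Algorithms}, vol.~33, no.~1, 1999.

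\bibitem{HK} E. Halperin and R. Krauthgamer, ``Polylogarithmic inapproximability,'' in \emph{Proc. STOC}, 2003.

\bibitem{GLL} F. Grandoni, B. Laekhanukit, and S. Li, ``$O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: A tight quasi-polynomial-time algorithm,'' arXiv:1811.03020, 2018.

\bibitem{GN} R. Ghuge and V. Nagarajan, ``Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems,'' arXiv:1812.01768, 2018.

\bibitem{Belgi} A. Belgi, ``Superpolylogarithmic hardness of approximation for directed Steiner tree and node-weighted group Steiner tree,'' arXiv:2612.31515, 2026.

\bibitem{Barriers} ``Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan,'' arXiv:2612.30711, 2026.

\bibitem{CW} L. J. Cowen and C. G. Wagner, ``Compact roundtrip routing in directed networks,'' \emph{J. Algorithms}, vol.~50, no.~1, 2004.

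\bibitem{Schrijver} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{DS} I. Dinur and D. Steurer, ``Analytical approach to parallel repetition,'' in \emph{Proc. STOC}, 2014.

\bibitem{CEGS} C. Chekuri, G. Even, A. Gupta, and D. Segev, ``Set connectivity problems in undirected graphs and the directed Steiner network problem,'' \emph{ACM Trans. Algorithms}, vol.~7, no.~2, 2011.

\bibitem{LY} C. Lund and M. Yannakakis, ``On the hardness of approximating minimization problems,'' \emph{J. ACM}, vol.~41, no.~5, 1994.

\bibitem{GK} S. Guha and S. Khuller, ``Approximation algorithms for connected dominating sets,'' \emph{Algorithmica}, vol.~20, no.~4, 1998.

\bibitem{FJ} G. N. Frederickson and J. J\'aJ\'a, ``Approximation algorithms for several graph augmentation problems,'' \emph{SIAM J. Comput.}, vol.~10, no.~2, 1981.

\end{thebibliography}
\end{document}
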